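# Random Prices and Quotas for Federated Learning Networks: An Exact Profit Guarantee and a Constant Welfare Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**—Users of a federated learning system are paid by a server and charged by a network operator. Each firm takes its own margin, and no deterministic network price keeps the resulting loss within a constant factor in every market. We show that a lottery over a price, possibly below cost, and an admission quota does. We assume a continuum of users with a known, bounded and otherwise arbitrary cost distribution, a concave value of data, a convex network cost, and a server that posts one reward before the lottery is drawn. The operator can always earn a fraction $1/C\approx0.2707$ of its best posted-price profit against a price-taking server, where $C$ is an explicit Gaussian constant. No larger fraction can be guaranteed. An operator that only needs to break even in expectation can secure $1/10$ of the first-best welfare. This guarantee tends to $1/e$ as first-best welfare grows relative to the profit benchmark, and that limit is optimal. When value and cost are linear, two prices at or above cost, without quotas, earn $1/26$ of the profit benchmark even if the server offers a menu of data sizes.

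## I. Introduction

### A. Background and Motivations

A federated learning server must compensate its users both for training and for uploading their updates. The cost of uploading is set by another firm, the network operator. Ding, Gao and Huang [1] model this market and compare two interaction structures. The operator prices first in the *vertical* structure, and the two firms move together in the *horizontal* one. They conclude in favor of the vertical structure.

This ranking does not tell us whether either structure works well. The operator prices above cost, and the server pays less than the data is worth. Together, the two margins can exclude almost all valuable participation.

We study an instrument that neither structure uses. Network prices can fluctuate while a training contract stays fixed. If the server must choose its reward without knowing the realized price, then a reward cut loses marginal users at every possible price. By designing the price distribution, the operator can make such cuts unattractive. This raises three questions.

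**Key Question 1:** *How can the operator find its best random pricing policy?*

**Key Question 2:** *How much profit can it protect from the server's market power, whatever the users' cost distribution?*

**Key Question 3:** *Can a break-even operator secure a constant share of the first-best welfare when the server is unregulated?*

### B. Contributions

In the first three results, the operator may use quotas and below-cost prices, and the server posts a single reward before the draw.

- *A concave formulation.* The rent that must be left to the server is a convex functional of the lottery. For linear markets in which every user is worth recruiting, the three-stage game becomes one concave program (Theorem 1).
- *The exact profit guarantee.* Let $\Pi$ be the operator's best posted-price profit against a price-taking server. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and set
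$$C=\max_{x>0}\frac{x\,\Phi(2-x)}{\varphi(2-x)}\approx3.694.\tag{1}$$
The operator can earn $\Pi/C$ in every market, and this constant is optimal (Theorem 2). Deterministic policies have no constant guarantee.
- *A constant welfare guarantee.* Some policy breaks even in expectation and attains $1/10$ of the first-best welfare $\mathrm{OPT}$. The best possible guarantee converges to $1/e$ as $\mathrm{OPT}/\Pi\to\infty$. Deterministic break-even policies again have no constant guarantee (Theorem 3).
- *A guarantee with plain prices.* In linear markets, a lottery over two prices at or above cost earns $\Pi/26$ without quotas, even against the data-size menus of [1] (Theorem 4).

### C. Related Work

The loss from stacked margins goes back to Cournot [2] and Spengler [3]. For simultaneous pricing of complements, Babaioff et al. [4] show that the best pure equilibrium can lose a factor of order $\sqrt n$, where $n$ is the ratio of the largest to the smallest positive demand. For sequential pricing, Aggarwal et al. [5] obtain constant guarantees against intermediaries under strong regularity assumptions.

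The closest work is by Liu et al. [6]. They show that a seller who moves before a monopolist intermediary can be left with an arbitrarily small share of the optimal revenue, even for regular distributions. They also show that menus of allocation lotteries do not help. Our randomization is of a different kind, since users see the realized price and the follower must act without seeing it. It gives a constant guarantee with no regularity assumption.

Gerstner and Hess [7] observed that discounts targeted at price-sensitive consumers can improve channel coordination. Our policies do not target users by type. Commitment to mixed strategies is studied in general in [8] and [9]. Lucier and Saxena [10] and Babaioff et al. [11] show that commitment to allocation lotteries helps a seller of a *substitute* good, and a $1/e$ upper bound appears in [10]. Our proofs borrow the compound Poisson identity used in Stein's method [12] and a sign-change argument from the theory of Chebyshev systems [13].

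Section II gives the model, and Section III the concave formulation. Sections IV and V treat profit and welfare. Section VI treats plain prices, and Section VII concludes.

## II. System Model

### A. Users, Server, and Network

*1) Users:* There is a continuum of users of mass $I$. A participant trains on one unit of data at a private cost $\theta\ge0$. The cost distribution is public and has bounded support. Let $N(y)$ be the mass of users with $\theta\le y$, and let $\theta(q)=\min\{y:N(y)\ge q\}$ for $q\in(0,I]$.

*2) Server:* Participation $q$ is worth $V(q)$ to the server. The function $V$ is concave, nondecreasing and continuously differentiable on $[0,I]$, with $V(0)=0$. For example, the accuracy model of [1] with initial data $d_0>0$ gives a multiple of $d_0^{-1/2}-(d_0+q)^{-1/2}$.

*3) Network operator:* Carrying $q$ uploads costs $K(q)$. The function $K$ is convex, nondecreasing and continuously differentiable on $[0,I]$, with $K(0)=0$. The operator quotes an all-inclusive price $c$, meaning that it assigns time slots and credits each user's congestion cost. With the background loads $h(t)$ and cost coefficients $\beta,\gamma$ of [1],
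$$K(q)=\min_{n_t\ge0,\ \sum_t n_t=q}\ \sum_t\Big[(\beta n_t+\gamma)(n_t+h(t))^2-\gamma h(t)^2\Big].$$
The charge in slot $t$ is then $c-\beta(n_t+h(t))^2$, which is the form of the prices in [1, Theorem 2].

We call a market *linear* if $V(q)=vq$ and $K(q)=kq$.

### B. Game and Interaction Structure

> **Game 1 (Pricing by lottery).**
> - *Stage I.* The operator commits to a *policy*, which is a distribution with bounded support over prices $c\in\mathbb R$ and quotas $\ell\ge0$.
> - *Stage II.* The server observes the policy and posts a reward $r\in\mathbb R$.
> - *Stage III.* The pair $(c,\ell)$ is drawn. Users with $\theta+c\le r$ apply, and $q=\min\{\ell,N(r-c)\}$ of them participate, lowest costs first.
>
> The server's payoff is $\mathbb E[V(q)-rq]$. The operator's profit is $\mathbb E[cq-K(q)]$.

A policy *achieves* an outcome if some best response of the server produces it. Our upper bounds hold for every best response. An outcome *breaks even* if the operator's expected profit is nonnegative.

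Deterministic policies form the vertical structure of this model. A pure equilibrium of its horizontal structure is also a deterministic policy paired with a best response. Upper bounds for deterministic policies therefore cover both.

Unlike [1], Game 1 has quotas, unrestricted prices, and a single full-data contract item. Section VI removes quotas and below-cost prices and restores data-size menus, for linear markets.

### C. Benchmarks

The welfare at participation $q$ is $w(q)=V(q)-K(q)-\int_0^q\theta(y)\,dy$. Define
$$\mathrm{OPT}=\max_q w(q),\qquad \Pi=\max_q\big\{q\,(V'(q)-\theta(q))-K(q)\big\}.$$
Thus $\Pi$ is the operator's best posted-price profit when the server pays the marginal value of data. In a linear market it is also the posted-price profit of a merged firm. We assume $\Pi>0$. Concavity of $V$ and monotonicity of $\theta(\cdot)$ give $\mathrm{OPT}\ge\Pi$.

## III. Network Pricing Design as a Concave Program

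The server's best response is discontinuous in the policy, which makes direct optimization difficult. We instead choose a lottery over participation thresholds and compute the rent needed to sustain it.

### A. Server's Rent in Stage II

A *participation curve* is a nonincreasing, left-continuous function $D:[0,\infty)\to[0,\infty)$ with $D(0)>0$ that vanishes on some interval $[S,\infty)$. We think of $D(x)$ as the mass of users whose surplus is at least $x$.

For a threshold $X$ with law $\mu$ on $[0,S]$, put $Q(\delta)=\mathbb E\,D(X+\delta)$ and define
$$\rho(\mu)=\sup_{a\ge0,\ \delta>0}\frac{(a+\delta)^2Q(\delta)-a^2Q(0)}{\delta},\qquad F(\mu)=\mathbb E[XD(X)]-\rho(\mu).\tag{2}$$
The rent $\rho\in[0,\infty]$ is a supremum of linear functionals of $\mu$. Hence $F$ is concave.

**Lemma 1.**
(i) *If $m\ge0$, $0<\bar q\le Q(0)$, and $(m+\delta)Q(\delta)\le m\bar q$ for all $\delta>0$, then $\rho\le m\bar q$.*
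(ii) *If $\rho<\infty$, $Q(0)>0$, and $m=\rho/Q(0)$, then $(m+\delta)Q(\delta)\le mQ(0)$ for all $\delta>0$.*

*Proof.* For (i), the fraction in (2) is at most
$$\frac{\bar q}{\delta}\left[\frac{m(a+\delta)^2}{m+\delta}-a^2\right]=\bar q\left[m-\frac{(a-m)^2}{m+\delta}\right]\le m\bar q .$$
For (ii), taking $a=m$ in (2) gives $(m+\delta)^2Q(\delta)\le m(m+\delta)Q(0)$. ∎

### B. Network Operator's Policy in Stage I

Call $(q_0,v,k)$ *admissible* if
$$0<q_0\le I,\qquad v=V'(q_0),\qquad k\ge K(q_0)/q_0,\qquad \theta(q_0)\le v-k.$$
On $[0,q_0]$, the function $V(q)-vq$ is then nondecreasing, and $K(q)\le kq$. The triple has the participation curve
$$D(x)=\min\{q_0,\ N(v-k-x)\},\qquad D(0)=q_0 .$$

**Lemma 2.** *Fix an admissible triple and a law $\mu$ with $\rho<\infty$ and $Q(0)>0$. Let $m=\rho/Q(0)$. The policy*
$$c=k+X-m,\qquad \ell=D(X)\tag{3}$$
*achieves participation $D(X)$ and profit at least $F(\mu)$.*

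*Proof.* At the reward $v-m-\delta$ with $\delta\ge0$, participation is $q=D(X+\delta)$. The server receives
$$\mathbb E[V(q)-vq]+(m+\delta)Q(\delta).$$
The first term is largest at $\delta=0$ by monotonicity, and the second by Lemma 1(ii). Rewards above $v-m$ attract no additional users because of the quota. Hence $v-m$ is a best response. The operator then earns at least $\mathbb E[(X-m)D(X)]=F(\mu)$. ∎

Using any $m'>m$ in (3) makes the best response unique, because Lemma 1(ii) gives $Q(\delta)<Q(0)$. The operator can therefore remove ties at an arbitrarily small cost.

**Theorem 1.** *Consider a linear market with $\theta(I)\le v-k$. Let $D(x)=N(v-k-x)$ and $W(x)=xD(x)+\int_x^\infty D$. For every policy and best response, there is a law $\mu$ such that*
$$\text{profit}\le F(\mu),\qquad \text{welfare}\le\mathbb E\,W(X).$$
*If the policy is deterministic, $\mu$ is a point mass. The supremum of achievable profits is $\sup_\mu F(\mu)$.*

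*Proof.* Put $m=v-r$ and $y=c-k+m$, so that $q=\min\{\ell,N(v-k-y)\}$. Let $X$ be the largest $x\in[0,S]$ with $D(x)\ge q$. Then $q\le D(X)$, and $y\le X$ whenever $q>0$. No user has negative surplus, so $w(q)\le w(D(X))=W(X)$.

Let $\bar q=\mathbb Eq\le Q(0)$. If $\bar q=0$, then $X=S$ almost surely, and both the profit and $F(\mu)$ are zero. Otherwise $m\ge0$, because the server can earn zero with a very low reward.

After a reward cut of $\delta$, participation is $\min\{q,N(v-k-y-\delta)\}\ge D(X+\delta)$. Optimality of $r$ therefore gives $(m+\delta)Q(\delta)\le m\bar q$. By Lemma 1(i),
$$\text{profit}=\mathbb E[yq]-m\bar q\le\mathbb E[XD(X)]-\rho(\mu).$$
The last claim now follows from Lemma 2 applied to $(I,v,k)$. ∎

Every participation curve arises in Theorem 1. To see this, take $k=0$, $v=S$, and $N(y)=D(S-y)$ on $[0,S]$. This market has $\Pi=\max_x xD(x)$ and $\mathrm{OPT}=\int_0^\infty D$.

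### C. The Dual Problem

A *test* $\nu$ is a finite list of pairs $(a_i,\delta_i)$, with $a_i\ge0$ and $\delta_i>0$, carrying positive weights $\nu_i$ that sum to one. Define
$$(L_\nu f)(x)=xf(x)+\sum_i\nu_i\,\frac{a_i^2f(x)-(a_i+\delta_i)^2f(x+\delta_i)}{\delta_i}.$$
Note that $L_\nu D=0$ on $[S,\infty)$.

**Lemma 3.** *Let $\mathcal M$ be a nonempty, convex, weakly closed set of laws on $[0,S]$. Suppose that $\sup_{\mu\in\mathcal M}\mathbb E(L_\nu D)(X)\ge g$ for every test $\nu$. Then $F(\mu)\ge g$ for some $\mu\in\mathcal M$.*

*Proof.* We use Fan's minimax theorem [14]. It gives $\max\inf=\inf\max$ when the maximizer's set is compact and convex, the minimizer's set is convex, and the payoff is concave and upper semicontinuous in the first variable and convex in the second.

In $L_\nu D$, replace each $D(x+\delta_i)$ by its right limit $D_+(x+\delta_i)$. The new function is no smaller, and it is bounded and upper semicontinuous. Its expectation is thus upper semicontinuous in $\mu$, and it is affine in each of $\mu$ and $\nu$. So one $\mu\in\mathcal M$ makes this expectation at least $g$ for all tests.

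Apply this to the single pair $(a,\delta')$ and let $\delta'\uparrow\delta$. Since $D_+(x+\delta')\ge D(x+\delta)$, the fraction in (2) is at most $\mathbb E[XD(X)]-g$. ∎

## IV. The Exact Profit Guarantee

We first solve the equation $L_\nu\psi=1$ and compare its solution with $D$. We then find the worst test.

For $a,\delta,z\ge0$, let $u(z)=(1-e^{-\delta z})/\delta$, with $u(z)=z$ when $\delta=0$. Put $U(z)=\int_0^zu$ and
$$B_{a,\delta}=2au-a^2U,\qquad A_{a,\delta}=\delta u+B_{a,\delta},\qquad J(a,\delta)=\int_0^\infty e^{A_{a,\delta}(z)-z}\,dz .$$
The function $u$ is concave and $0\le u'\le1$, so
$$\delta u\le1,\qquad U\ge u^2/2,\qquad U\ge zu/2,\qquad z=u+\delta U.\tag{4}$$
In particular, $A_{a,\delta}\le3$. For $\delta>0$,
$$A_{a,\delta}'(z)=\frac{(a+\delta)^2e^{-\delta z}-a^2}{\delta}.\tag{5}$$

### A. Comparison with an Explicit Curve

**Lemma 4.** *If $L_\nu D\le g$ on $[0,\infty)$, then $xD(x)\le g\sum_i\nu_iJ(a_i/x,\delta_i/x)$ for all $x>0$.*

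*Proof.* Let $A=\sum_i\nu_iA_{a_i,\delta_i}$ and $\psi(x)=\int_0^\infty e^{A(z)-xz}dz$ for $x>0$. By (5),
$$(L_\nu\psi)(x)=\int_0^\infty\big(x-A'(z)\big)e^{A(z)-xz}\,dz=1 .$$
Thus $f=D-g\psi$ satisfies $L_\nu f\le0$. Also $g\ge(L_\nu D)(S)=0$, so $f\le0$ on $[S,\infty)$.

The inequality $L_\nu f\le0$ bounds $f(x)$ by a nonnegative combination of the values $f(x+\delta_i)$. Downward induction in steps of $\min_i\delta_i$ gives $f\le0$ on $(0,\infty)$.

Finally, $e^A\le\sum_i\nu_ie^{A_{a_i,\delta_i}}$ by convexity. The claim follows by rescaling $z$, since $A_{a,\delta}(z/x)=A_{a/x,\delta/x}(z)$. ∎

### B. The Worst Test

**Lemma 5.** *$J(a,\delta)\le C$ for all $a,\delta\ge0$.*

*Proof.* By dominated convergence, $J$ is continuous on $[0,\infty)^2$. Note that $C\ge\Phi(1)/\varphi(1)>3.4>e$.

On the boundary, $J(0,\delta)\le e$. For $a=1/x$,
$$J(a,0)=x\int_0^\infty e^{(2-x)z-z^2/2}\,dz=\frac{x\,\Phi(2-x)}{\varphi(2-x)}\le C.$$
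By (4), $A_{a,\delta}(z)\le1$ when $az\ge4$, so $J\le e+4e^3/a$. Also $J\le e^{1+2a/\delta}$. These two bounds give $J<C$ outside a bounded set. It therefore suffices to show that $J$ has no critical point with $a,\delta>0$.

Use the coordinates $n=a/\delta$ and $\lambda=1/\delta$. Then
$$J=\lambda\int_0^\infty\omega(z)\,dz,\qquad \omega(z)=\exp\big((n+1)^2(1-e^{-z})-(n^2+\lambda)z\big).$$
Let $Z$ have density $f=\omega/\int\omega$. At a critical point, the equations $\partial_\lambda J=0$ and $\partial_nJ=0$, together with the identity $\int_0^\infty(z\omega)'\,dz=0$, give in turn
$$\mathbb EZ=\frac1\lambda,\qquad \mathbb E[1-e^{-Z}]=\frac{n}{\lambda(n+1)},\qquad \mathbb E[Ze^{-Z}]=\frac{n^2}{\lambda(n+1)^2}.$$
The function $\tilde f(z)=(n^2/\lambda)e^{-nz}$ has the same three integrals. Hence
$$\int_0^\infty\chi\,(f-\tilde f)\,dz=0\quad\text{for all }\chi\in\operatorname{span}\{z,\ 1-e^{-z},\ ze^{-z}\}.\tag{6}$$

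Since $\ln(f/\tilde f)$ is strictly concave, $f-\tilde f$ has at most two positive zeros. We choose a nonzero $\chi$ with exactly the same sign changes on $(0,\infty)$.

- With no sign change, take $\chi=z$.
- With one sign change, at $z_1$, take $\chi=z(e^{-z}-e^{-z_1})$.
- With two, at $z_1$ and $z_2$, take a nonzero $\chi$ in the span that vanishes at both. It is not a multiple of $z$, so $\chi''$ is $e^{-z}$ times a nonzero affine function. By Rolle's theorem, $\chi$ has at most three zeros counted with multiplicity. These are $0,z_1,z_2$, and they are simple.

In each case $\chi(f-\tilde f)$ has a single strict sign almost everywhere. This contradicts (6). ∎

### C. Network Operator's Guaranteed Profit

**Theorem 2.** *The following hold in Game 1.*
(a) *In every market, some policy achieves profit at least $\Pi/C$.*
(b) *For every $\varepsilon>0$, there is a linear market in which no policy achieves more than $(1/C+\varepsilon)\Pi$.*
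(c) *For every $\varepsilon>0$, there is a linear market in which no deterministic policy achieves more than $\varepsilon\Pi$.*

*Proof.* (a) Let $q_0$ attain $\Pi$, and set $v=V'(q_0)$ and $k=K(q_0)/q_0$. Then $x_0=v-k-\theta(q_0)=\Pi/q_0$ is positive. So the triple is admissible, and its curve satisfies $x_0D(x_0)=\Pi$.

Lemmas 4 and 5 give $\sup_{[0,S]}L_\nu D\ge\Pi/C$ for every test. Lemma 3, applied to the set of all laws, gives $\mu$ with $F(\mu)\ge\Pi/C>0$. Lemma 2 implements it.

(b) Define
$$D_T(x)=\int_x^T e^{((x-2)^2-(y-2)^2)/2}\,dy\qquad(0\le x\le T),$$
and let $D_T=0$ beyond $T$. On $[0,T)$ we have $D_T'=(x-2)D_T-1$. This is negative: for $x>2$, replacing $x-2$ by $y-2$ under the integral shows that $(x-2)D_T(x)<1$. So $D_T$ is a Lipschitz participation curve.

Take $a=1$ and let $\delta\downarrow0$ in (2). With right derivatives, every $\mu$ satisfies
$$F(\mu)\le\mathbb E\big[(X-2)D_T(X)-D_T'(X)\big]\le1 .$$
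By Theorem 1, no policy earns more than $1$. As $T\to\infty$, $D_T(x)$ increases to $\Phi(2-x)/\varphi(2-x)$, and hence $\Pi\to C$.

(c) Fix $n>1$. Let $D((1+\ln q)/q)=q$ for $1\le q\le n$. Set $D=n$ to the left of this range and $D=0$ to the right. Then $\Pi=1+\ln n$.

Consider a point mass at $x$. If $x<(1+\ln n)/n$, then $D$ is constant just to the right of $x$, so $\rho=\infty$. If $x\ge1$, then $F\le xD(x)\le1$. Otherwise $q=D(x)>1$, and the right derivative of $D$ is $-q^2/\ln q$. Taking $a=(\ln q)/q$ and $\delta\downarrow0$ in (2) gives $\rho\ge\ln q$, so again $F\le1$. Apply Theorem 1 and let $n\to\infty$. ∎

Part (c) is the counterpart, with quotas, of the impossibility result in [6]. Parts (a) and (b) show that a random price reduces this unbounded loss to a factor of exactly $C$ in the worst case. The extremal curves converge to a shifted Gaussian Mills ratio.

## V. Welfare Under a Break-Even Network Operator

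We now consider a public or regulated operator that seeks welfare and must cover its costs in expectation. The server still maximizes its own payoff. We first show that high participation can be financed with probability close to $1/e$.

### A. Financing High Participation

**Lemma 6.** *For every participation curve and every $\kappa\in(0,1/4]$, there is a law $\mu$ with $F(\mu)\ge0$ and*
$$\Pr\big[D(X)\ge\kappa D(0)/160\big]\ge e^{-1-\kappa}.\tag{7}$$

*Proof.* The laws satisfying (7) form a nonempty convex set. It is weakly closed because $D$ is upper semicontinuous. By Lemma 3, it suffices to find, for each test $\nu$, such a law with $\mathbb E(L_\nu D)(X)\ge0$.

*Step 1: Poisson averaging.* Let $Y=\sum_i\delta_iP_i$, where the $P_i$ are independent Poisson variables with means $(1+\kappa)\nu_i$. Then $\Pr[Y=0]=e^{-1-\kappa}$. Shifting the index in each Poisson series gives, for bounded $f$,
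$$\mathbb E[Yf(Y)]=(1+\kappa)\sum_i\nu_i\delta_i\,\mathbb Ef(Y+\delta_i).$$
Put $G(x)=\mathbb E\,D(x+Y)$. This is a participation curve with $G\le D$ and $G(0)\ge e^{-1-\kappa}D(0)$. The identity above yields
$$\mathbb E(L_\nu D)(x+Y)=xG(x)+\sum_i\nu_i\Big[\frac{a_i^2}{\delta_i}\big(G(x)-G(x+\delta_i)\big)+(\kappa\delta_i-2a_i)G(x+\delta_i)\Big].$$
Let $\mathcal N=\{i:2a_i>\kappa\delta_i\}$. The summands outside $\mathcal N$ are nonnegative. So the right side is at least $(\tilde LG)(x)$, where
$$(\tilde Lf)(x)=xf(x)+\sum_{i\in\mathcal N}\nu_i\Big[\frac{a_i^2}{\delta_i}f(x)-\Big(\frac{a_i^2}{\delta_i}+2a_i\Big)f(x+\delta_i)\Big].$$

It remains to find $x$ with $(\tilde LG)(x)\ge0$ and $D(x)\ge\kappa D(0)/160$, since the law of $\min\{x+Y,S\}$ then has the required properties. If $\mathcal N$ is empty, take $x=0$. Otherwise put
$$\tau=\sum_{i\in\mathcal N}\nu_ia_i>0,\qquad B=\sum_{i\in\mathcal N}\nu_iB_{a_i,\delta_i}.$$

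*Step 2: A bounded comparison function.* Let $(a,\delta)$ be a pair indexed by $\mathcal N$. Then $a^2-\kappa a\delta/2>0$, and (4) gives
$$\begin{aligned}B_{a,\delta}(z)+\tfrac\kappa2az&=\big(2+\tfrac\kappa2\big)au-\big(a^2-\tfrac\kappa2a\delta\big)U\\&\le\big(2+\tfrac{3\kappa}4\big)au-\tfrac12(au)^2\le\tfrac12\big(\tfrac{35}{16}\big)^2<\ln11 .\end{aligned}$$
Hence $e^{B(z)}\le11e^{-\kappa\tau z/2}$. The function
$$\psi(x)=1+2\tau\int_0^\infty e^{B(z)-xz}\,dz$$
is therefore continuous on $[0,\infty)$ and satisfies $1\le\psi\le45/\kappa$. The operator $\tilde L$ sends the constant $1$ to $x-2\tau$, and it sends $e^{-xz}$ to $(x-B'(z))e^{-xz}$. Thus $(\tilde L\psi)(x)=x\ge0$.

*Step 3: A contact point.* Let $x$ maximize the upper semicontinuous function $G/\psi$, and call the maximum $\lambda$. Then $G\le\lambda\psi$ everywhere, with equality at $x$. It follows that $(\tilde LG)(x)\ge\lambda(\tilde L\psi)(x)\ge0$. Moreover,
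$$D(x)\ge G(x)\ge\lambda\ge\frac{G(0)}{\psi(0)}\ge\frac{\kappa D(0)}{45e^{5/4}}\ge\frac{\kappa D(0)}{160}.\qquad∎$$

### B. Guaranteed Welfare

**Theorem 3.** *The following hold in Game 1.*

(a) *For every market and every $\kappa\in(0,1/4]$, some policy achieves a break-even outcome with expected welfare at least*
$$e^{-1-\kappa}\big(\mathrm{OPT}-\Pi\ln(160/\kappa)\big).\tag{8}$$

(b) *In every market, some policy achieves a break-even outcome with expected welfare at least $\mathrm{OPT}/10$.*

(c) *For every $\varepsilon>0$, there is a linear market with $\Pi\le\varepsilon\,\mathrm{OPT}$ in which every break-even outcome has expected welfare at most $(1/e+\varepsilon)\mathrm{OPT}$. Under deterministic policies, the bound in this market is $\varepsilon\,\mathrm{OPT}$.*

*Proof.* (a) The function $w$ is concave, with left derivative $w'(q)=V'(q)-K'(q)-\theta(q)$. Let $q_0>0$ maximize it. Then $w'(q_0)\ge0$, so $(q_0,V'(q_0),K'(q_0))$ is admissible. Apply Lemma 6 to its curve, and implement the resulting law by Lemma 2.

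Participation always lies in $[0,q_0]$, where $w$ is nonnegative and nondecreasing. It is at least $\kappa q_0/160$ with probability at least $e^{-1-\kappa}$. Since $qK'(q)\ge K(q)$, we have $w'(q)\le\Pi/q$. Integrating gives
$$w(\kappa q_0/160)\ge\mathrm{OPT}-\Pi\ln(160/\kappa),$$
which proves (8).

(b) Take the triple from the proof of Theorem 2(a). Let $x^*$ maximize $xD(x)$, and let $\mu$ be the point mass at $x^*$. Lemma 1(i), with $m=x^*$ and $\bar q=D(x^*)$, gives $F(\mu)\ge0$. Lemma 2 then gives a break-even outcome with participation $q=D(x^*)$.

Here $V(q)\ge vq$, $K(q)\le kq$, and every participant has $\theta\le v-k-x^*$. So the welfare is at least $x^*D(x^*)\ge\Pi$.

Let $w^*$ be the larger of this welfare and the welfare from (a) with $\kappa=1/4$. Then
$$\mathrm{OPT}\le\big(e^{5/4}+\ln640\big)w^*\le10w^* .$$

(c) Fix an integer $T\ge2$. For $x\ge1$, let
$$H(x)=\sum_{j\ge0:\ x+j\le T}\frac1{x(x+1)\cdots(x+j)},$$
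and set $H=H(1)$ on $[0,1]$. This is a participation curve bounded by $e-1$. The expression $xH(x)-H(x+1)$ equals $1$ on $[1,T]$ and $0$ beyond $T$. On $[0,1]$ it is at most $H(1)-H(2)=1$.

For small $\eta>0$, add many users of low surplus:
$$D(x)=H(x)+\min\{e^{1/\eta^2},\ \eta/x\}\,\mathbf 1\{x\le\eta\}.$$
The corresponding linear market has $\mathrm{OPT}\ge1/\eta$ and $\Pi\le e+1$.

Take a break-even outcome and its law $\mu$ from Theorem 1. Put $\alpha=\Pr[X\le\eta]$ and $\sigma=H(1+\eta)-e\eta$, which is positive for small $\eta$. The choice $(a,\delta)=(0,1)$ in (2) gives
$$0\le F(\mu)\le\mathbb E[XD(X)-D(X+1)]\le(1-\alpha)-\alpha\sigma .$$
So $\alpha\le1/(1+\sigma)$. For a deterministic policy, this forces $\alpha=0$.

By Theorem 1, the welfare is at most $\alpha\,\mathrm{OPT}+\int_0^\infty H$. As $\eta\to0$, the second term stays fixed, $\mathrm{OPT}\to\infty$, and $1+\sigma\to\sum_{j=0}^{T-1}1/j!$. Choosing $T$ large and then $\eta$ small proves the claim. ∎

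When $\mathrm{OPT}\ge4\Pi$, we may take $\kappa=\Pi/\mathrm{OPT}$ in (8). The resulting welfare share tends to $1/e$ as $\mathrm{OPT}/\Pi\to\infty$, and part (c) shows that this limit cannot be improved.

The policy in (a) does not rely on the operator identifying low-cost users. Optimality of $q_0$ implies that the users with $\theta<v-k$ have mass at most $q_0$. At the induced reward, the quota therefore excludes only users who are indifferent about participating.

## VI. Plain Prices and Data-Size Contracts

We now keep only the price lottery. The market is linear, there are no quotas, and every price is at least $k$. Before the draw, the server may offer any compact menu of items $(d,r)$, where $d\in[0,1]$ is a data size. An item gives the user $r-\theta d-c$ and the server $vd-r$. A user takes a best item if its payoff is nonnegative, and the operator earns $c-k$ per participant.

**Theorem 4.** *In this setting, some lottery over at most two prices earns at least $\Pi/26$ against every best response of the server. The same holds against every menu that the server weakly prefers to all single full-data items.*

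*Proof.* Write $s=v-k-\theta$ for a user's surplus, and let $R(x)=xN(v-k-x)$ for $x\ge0$. Normalize so that $\Pi=\max R=1$. Let $x_1$ be the largest $x$ with $R(x)\ge2/5$.

For a given menu, the payoff of a user at price $k$ is
$$b(s)=\max\Big\{0,\ \max_{(d,r)}\big[r-(v-k-s)d-k\big]\Big\}.$$
This function is convex, with slopes in $[0,1]$. Let $M\in[0,\infty]$ be a random variable whose distribution function on $[0,\infty)$ is the right derivative of $b$. Then $b(s)\ge\mathbb E(s-M)^+$ for $s\ge0$.

A participant's data size $d$ is a subgradient of $b$ at $s$. The server's gain from this participant is therefore
$$vd-r=ds-(1-d)k-b(s)\le ds-b(s)\le\mathbb E\big[M\mathbf 1\{M\le s\}\big].$$
For $s<0$, the last inequality holds because its left side is nonpositive. Set $R(\infty)=0$. At a price $k+p$, we obtain three facts.

1. The server earns at most $\mathbb ER(M)$, by integrating the bound over users.
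2. If $b(x_1)<p$, the server earns at most $2/5$. Indeed, only users with $s>x_1$ participate, and $M$ times the mass of $\{s\ge M,\ s>x_1\}$ is at most $\sup_{x>x_1}R(x)$.
3. If $b(x_1)\ge p>0$, all users with $s\ge x_1$ participate. The operator then earns at least $2p/(5x_1)$.

*Case 1: $R(x_0)>1/2$ for some $x_0\ge x_1/2$.* Post the single price with $p=x_0/5$. The item $(1,v-4x_0/5)$ gives the server $\tfrac45R(x_0)>2/5$. By fact 2, its chosen menu has $b(x_1)\ge p$. By fact 3, the operator earns at least $1/25$.

*Case 2: $R\le1/2$ on $[x_1/2,\infty)$.* Post $k$ with probability $8/13$ and $k+x_1/4$ otherwise. The item $(1,v-x^*)$, with $x^*$ maximizing $R$, gives the server at least $8/13$.

Suppose that its chosen menu has $b(x_1)<x_1/4$. Then $\Pr[M\le x_1/2]<1/2$, so $\mathbb ER(M)<3/4$. By facts 1 and 2, the server earns less than
$$\tfrac8{13}\cdot\tfrac34+\tfrac5{13}\cdot\tfrac25=\tfrac8{13},$$
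a contradiction. So fact 3 applies, and the operator earns at least $\tfrac5{13}\cdot\tfrac1{10}=\tfrac1{26}$. ∎

In linear markets, the random price alone is thus enough for a constant profit guarantee. We use quotas and below-cost prices to obtain the exact constant, to handle nonlinear markets, and to prove the welfare bounds.

## VII. Conclusion

Choosing between the vertical and horizontal structures does not bound the loss from stacked margins when prices are deterministic. A lottery over prices and quotas does, provided the operator knows the cost distribution and the server fixes one reward before the draw. The operator's worst-case profit share is exactly $1/C\approx0.2707$. A break-even operator's worst-case welfare share tends to $1/e$ as $\mathrm{OPT}/\Pi$ grows.

Two constants remain open. We have only located the worst-case welfare share over all markets in $[1/10,\,1/e]$, and we have not optimized the constant $1/26$ for plain prices.
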